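# Winch-Propelled Gliders Preserving the Equilibrium of a Cable-Suspended Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-stop aerial carriers can hold a rigid load at rest, and variable-length cables allow them to do so in level flight. We ask whether the winches can also replace the carriers' engines. Each carrier is a point-mass glider in still air, with a bounded lift coefficient and a positive drag that ideal airbrakes can increase. Collisions are ignored, and no bounds are prescribed on speeds, tensions, or cable lengths. In this model, gliders of arbitrary mass and glide ratio can hold the load indefinitely whenever a non-stop motion exists at all. The same is true for level motion with non-horizontal cables, with exactly one exception: the attachment points lie in a horizontal plane and all but one are collinear. Thus, the minimum number of gliders is two, or three in level flight, and three level gliders cannot hold a horizontal triangle. For centered loads in general position, again excepting the horizontal triangle, sufficiently efficient gliders can also fly level above their attachment points with almost vertical cables and almost constant tensions.

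## I. Introduction and Related Work

A team of aircraft that cannot hover can still keep a suspended rigid body motionless, because internal forces move the cables without changing the load wrench. With fixed cable lengths, three carriers are necessary, and constructions are available for three or more [2]–[4]. Franchi, Landi, and Gabellieri [1] added winches. They showed that two carriers then suffice, that two cannot fly level periodically, and that three or more can under geometric and feasibility conditions.

These works do not ask where the propulsive power comes from. The planner of [3] accounts for speed, bank, and flight-path limits, and [5] computes the thrust that a tethered aircraft needs along a given trajectory. A winch, however, can do net work on its carrier by reeling in at high tension and paying out at low tension. If this work could cover the drag, the whole power plant could be placed on the load.

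Propulsion through a tether is known in airborne wind energy as *reverse pumping*. Gillis et al. [6] demonstrated it by numerical optimal control; see also [7]. There, the tether ends at a ground station, which accepts any force. Here, the cable forces must satisfy six equilibrium equations at every instant. A tension cannot be raised without affecting the other carriers, and all carriers must gain energy over the same cycle. To our knowledge, this problem has not been studied.

The contributions, all within the model of Section II, are: 1) an energy obstruction that excludes level gliding for an explicit family of attachment geometries; 2) necessary and sufficient conditions for unrestricted and for level gliding, which do not depend on the masses or on the aerodynamic constants; and 3) a level construction with nearly vertical cables, for sufficiently efficient gliders and centered loads in general position outside that family. The motions solve the translational dynamics of the carriers exactly. Their stability is not addressed.

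## II. Modeling

The load model is that of [1]. A rigid load of mass $m_L$ is at rest with its center of mass (CoM) at the origin, and $e_z$ points upward. Massless taut cables are attached at distinct points $r_1,\dots,r_n$. Cable $i$ has length $\ell_i>0$, unit direction $q_i$, and tension $\sigma_i>0$. It applies the force $f_i=\sigma_iq_i$ to the load, and its carrier is at $r_i+x_i$, where $x_i=\ell_iq_i$. Equilibrium reads

$$
Gf:=\Big(\sum_i f_i,\ \sum_i r_i\times f_i\Big)=(m_Lg\,e_z,\,0)=:\mathbf w_{\rm eq}. \tag{1}
$$

We assume that (1) has a solution. The elements of $\ker G$ are the *internal forces*.

**Definition 1 (Non-stop and level motion).** A *non-stop motion* consists of $C^2$ trajectories $x_i(t)$ and continuous cable forces satisfying (1) for all $t\ge0$, such that the lengths are bounded above and the lengths and speeds are bounded away from zero. It is *level* if each vertical component $x_{i,z}$ equals a constant $H_i\neq0$.

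The bounds and the heights $H_i$ are not prescribed. The condition $H_i\ne0$ excludes horizontal cables, as does the constant-altitude law of [1], which in our notation is $x_i=H_if_i/f_{i,z}$.

Carrier $i$ is a point mass $m_i$ without an engine, flying in still air:

$$
m_i\ddot x_i+m_ig\,e_z+f_i=L_i-D_i\frac{\dot x_i}{\|\dot x_i\|},\qquad L_i\perp\dot x_i. \tag{2}
$$

Every non-stop motion determines the lift $L_i$ and the drag $D_i$ through (2).

**Definition 2 (Gliding motion).** Given $\kappa_L,\kappa_D>0$, a non-stop motion is *gliding* if, for all $i$ and $t$,

$$
\|L_i\|\le\kappa_L\|\dot x_i\|^2,\qquad D_i\ge\kappa_D\|\dot x_i\|^2. \tag{3}
$$

The first inequality is a stall limit. The second imposes an unavoidable drag and allows airbrakes to add more. We call $\kappa_L/\kappa_D$ the *glide ratio*. Different gliders and lift-dependent drag are covered as follows. For existence, take $\kappa_D$ to be the largest drag constant over the allowed lift range. For impossibility, take the smallest.

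## III. Local Force Spaces and Energy Obstructions

For each cable, define the subspaces of $\mathbb R^3$

$$
\mathcal N_i:=\{f_i: Gf=0\},\qquad \mathcal V_i:=\{f_i: Gf\in\mathbb R\,\mathbf w_{\rm eq}\}.
$$

The $i$-th blocks of the solutions of (1) span $\mathcal V_i$, and $\dim\mathcal V_i\le\dim\mathcal N_i+1$. For $n=1$, we have $\mathcal N_1=\{0\}$. For $n=2$, we have $\mathcal N_i=\mathbb R(r_1-r_2)$, and $\dim\mathcal V_1=\dim\mathcal V_2=2$ is the two-carrier nondegeneracy condition of [1].

**Lemma 1 (Local force spaces).** Let $n\ge3$. Then $\mathcal N_i=\mathbb R^3$, unless the other attachment points lie on a line $\Lambda$ that misses $r_i$. In that case, $\mathcal N_i$ consists of the vectors parallel to the plane through $\Lambda$ and $r_i$, and $\mathcal V_i=\mathbb R^3$ if and only if the weight has nonzero moment about $\Lambda$.

*Proof.* Forces at the other points generate every wrench if those points are not collinear (cf. [4, Lemma 1]). If the points lie on a line, they generate exactly the wrenches with zero moment about it. The only constraint on $f_i$ is then the moment balance about that line. ∎

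**Definition 3 (Locked geometry).** The geometry is *locked* if $n\ge3$, all attachment points lie in one horizontal plane, and some line contains exactly $n-1$ of them.

For $n=3$, a locked geometry is a horizontal triangle.

**Proposition 1 (Energy obstructions).** In a gliding motion, no cable has constant length. In a level gliding motion, no cable has constant vertical force. In particular, a locked geometry admits no level gliding motion, periodic or not.

*Proof.* By (2) and (3),

$$
\frac{d}{dt}\Big(\tfrac12m_i\|\dot x_i\|^2+m_ig\,x_{i,z}\Big)+\sigma_i\dot\ell_i\le-\kappa_D\|\dot x_i\|^3. \tag{4}
$$

If $\ell_i$ is constant, then $\sigma_i\dot\ell_i=0$. If the motion is level and $f_{i,z}$ is constant, then $\sigma_i\dot\ell_i$ is the derivative of $f_{i,z}\ell_i^2/(2H_i)$. In both cases, (4) makes a function that is bounded below decrease at a rate bounded away from zero, which is impossible.

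In a locked geometry, Lemma 1 shows that $\mathcal N_i$ is horizontal for the point off the line. Hence, $f_{i,z}$ is constant. ∎

## IV. Structural Existence Results

The construction in this section repeats a winch launch in every cycle. Near a configuration in which the cables balance one another, the tensions can be made very large with almost no change of geometry. The gliders are reeled in there, and they coast around the rest of the loop.

### A. A Launch Criterion

**Definition 4 (Towing patch).** A *towing patch* consists of smooth maps $F(\alpha,\gamma)\in\mathbb R^{3n}$ and $x_i(\alpha,\gamma)\in\mathbb R^3$, defined near the origin of $\mathbb R^2$, such that $GF=\gamma\,\mathbf w_{\rm eq}$, each $x_i$ is a positive multiple of $F_i\ne0$, and each $x_i$ is an immersion.

For $\gamma>0$, the forces $f=F/\gamma$ satisfy (1). With $N_i:=F_i(0,0)$ and $u_i:=\partial_\alpha x_i(0,0)$, define

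$$
\xi_\perp:=\max_i\frac{\|N_i\times u_i\|}{\|u_i\|^3},\qquad
\xi_\parallel:=\min_i\frac{-N_i\cdot u_i}{\|u_i\|^2},\qquad
U:=\max_i\|u_i\|.
$$

Let $\underline m$ and $\overline m$ be the smallest and largest carrier masses.

**Lemma 2 (Launch criterion).** Suppose that a towing patch satisfies

$$
\xi_\parallel>0,\qquad \frac{\xi_\perp U}{\xi_\parallel}<\frac{\kappa_L\,\underline m}{40\,\kappa_D\,\overline m}. \tag{5}
$$

Then a smooth periodic gliding motion exists on a common dilation of the surfaces $x_i$.

*Proof.* *Step 1: a thin loop.* Choose a smooth $2\pi$-periodic function $\chi\ge0$ that vanishes on $[-\pi/3,\pi/3]$ and has $\chi'(\pm\pi/2)\ne0$. For small $s>0$, the loop

$$
(\alpha,\gamma)=(s\sin\tau,\ s^2\chi(\tau))
$$

is immersed. Set $X_i(\tau):=x_i(\alpha,\gamma)/s$ along it. Then $X_i'\ne0$. As $s\to0$, we have $X_i'\to u_i\cos\tau$ and $F_i\to N_i$ uniformly.

Let $\beta_0:=2\kappa_DU/\underline m$ and $T:=5\overline m\beta_0/\xi_\parallel$. By (5), $4T\xi_\perp<\kappa_L$. With $I:=[-\pi/4,\pi/4]$, choose smooth periodic functions $\beta$ and $\vartheta$ such that, on $[-\pi,\pi]$:

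- $\beta$ has zero mean, $\beta\le4\beta_0$, and $\beta=-\beta_0$ outside $I$;
- $0\le\vartheta\le T$, with $\vartheta=T$ on $I$ and $\vartheta=0$ outside $[-\pi/3,\pi/3]$.

We claim that, for small $s$ and all $i$ and $\tau$,

$$
\vartheta\,\frac{\|F_i\times X_i'\|}{\|X_i'\|^3}<\kappa_L,\qquad
m_i\beta+\vartheta\,\frac{F_i\cdot X_i'}{\|X_i'\|^2}+\kappa_D\|X_i'\|<0. \tag{6}
$$

On the support of $\vartheta$, we have $\cos\tau\ge1/2$. Hence, the first expression has a limit at most $4T\xi_\perp$, and the middle term of the second is nonpositive for small $s$. Outside $I$, the second expression is therefore at most $-\kappa_DU+o(1)$. On $I$, its limit is at most $4\overline m\beta_0-T\xi_\parallel+\kappa_DU<0$. This proves (6).

Fix such an $s$. By compactness, there is $\vartheta_0>0$ such that (6) holds with a uniform margin when $\vartheta(\tau)$ is replaced by any number in $[\vartheta(\tau),\vartheta(\tau)+\vartheta_0]$.

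*Step 2: size and timing.* For $R,\rho_0>0$, define the periodic function

$$
\rho(\tau):=\rho_0\exp\Big(2R\int_0^\tau\beta\Big).
$$

Replace the second coordinate of the loop by

$$
\gamma=s^2\chi+\frac1{(\vartheta+\vartheta_0)\rho}>0,
$$

and let $F_i$ and $X_i$ now refer to this loop. For fixed $R$, it converges in $C^2$ to the loop of Step 1 as $\rho_0\to\infty$.

Place carrier $i$ at $r_i+RX_i$, use the forces $f=F/\gamma$, and set $\dot\tau=\sqrt\rho/R$. The carrier velocity is $\sqrt\rho\,X_i'$, and the left side of (2) equals

$$
\rho\Big(m_i\beta X_i'+\tilde\vartheta F_i+\frac{m_i}{R}X_i''+\frac{m_ig}{\rho}e_z\Big),\qquad \tilde\vartheta:=\frac1{\rho\gamma}. \tag{7}
$$

Where $\chi=0$, we have $\tilde\vartheta=\vartheta+\vartheta_0$. Elsewhere, $\vartheta=0$ and $0<\tilde\vartheta\le\vartheta_0$. Thus, $\tilde\vartheta\in[\vartheta,\vartheta+\vartheta_0]$ everywhere.

Without the last two terms in (7), the strict form of (3) is exactly (6) with $\tilde\vartheta$ in place of $\vartheta$. Choose $R$ large, and then $\rho_0$ large. The margin absorbs those two terms and the change of the loop. ∎

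### B. Classification

**Theorem 1 (Existence of gliding motions).** Fix any positive masses and any $\kappa_L,\kappa_D>0$.

**(a)** The following are equivalent: a non-stop motion exists; $\dim\mathcal V_i\ge2$ for every $i$; a smooth periodic gliding motion exists.

**(b)** The following are equivalent: a level non-stop motion exists and the geometry is not locked; $\mathcal V_i=\mathbb R^3$ for every $i$ and the geometry is not locked; a level gliding motion exists. The gliding motion can be chosen smooth and periodic.

*Proof.* *Necessity.* As observed in [1], a bounded motion on a line cannot be non-stop. Since $x_i\in\mathcal V_i$, a non-stop motion requires $\dim\mathcal V_i\ge2$. A proper subspace meets the plane $\{z=H_i\}$, with $H_i\ne0$, in at most a line. Hence, a level non-stop motion requires $\mathcal V_i=\mathbb R^3$. In view of Proposition 1, it remains to construct the gliding motions from the conditions on $\mathcal V_i$. We repeatedly use the fact that a real affine space is not a finite union of proper affine subspaces.

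*Construction for (a).* Every $\mathcal N_i$ is nonzero, so some $N\in\ker G$ has all its blocks nonzero. Choose a solution $Z$ of (1) with $Z_i\notin\mathbb RN_i$ for all $i$. Then

$$
F=N+\gamma Z,\qquad x_i=(1-\alpha)F_i
$$

is a towing patch with $\xi_\perp=0$ and $\xi_\parallel=1$. Lemma 2 applies.

*Construction for (b).* A level carrier cannot move exactly along its cable, so we make the cables almost horizontal. We have $\dim\mathcal N_i\ge2$, and therefore $n\ge3$. By Lemma 1, no $\mathcal N_i$ is horizontal. Choose $N^{(2)}\in\ker G$ with all vertical components nonzero.

Horizontal forces at any three attachment points have six unknowns and must satisfy only five equations to be internal. A nonzero solution has at least two nonzero blocks. Consequently, at most one block vanishes identically on the space of horizontal internal forces.

Choose a horizontal $N^{(0)}\in\ker G$ with at most one zero block. If block $e$ is zero, choose $N^{(1)}\in\ker G$ with $N^{(1)}_e$ horizontal and nonzero, which is possible because $\dim\mathcal N_e\ge2$. Otherwise, set $N^{(1)}=0$. Define

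$$
\varphi(\delta):=N^{(0)}+\delta N^{(1)}+\delta^2N^{(2)},\qquad y_i(\delta):=\frac{\varphi_i(\delta)}{\varphi_{i,z}(\delta)}.
$$

Each $y_i$ is a rational function with a pole of some order $k_i\ge1$ at $\delta=0$. Hence,

$$
\delta\,y_i'=-k_iy_i+O(\delta)\|y_i\|. \tag{8}
$$

For small $\delta>0$, we have $y_i'\ne0$, so $\varphi_i$ and $\varphi_i'$ are independent. Since $\mathcal V_i=\mathbb R^3$, some solution $Z$ of (1) satisfies $Z_i\notin\operatorname{span}\{\varphi_i(\delta),\varphi_i'(\delta)\}$ for all $i$. Then

$$
F=\varphi(\delta+\alpha)+\gamma Z,\qquad x_i=H_iF_i/F_{i,z}
$$

is a towing patch, provided that $H_i$ has the sign of $\varphi_{i,z}(\delta)$.

Here, $u_i=H_iy_i'(\delta)$. Choose $|H_i|$ so that $\|u_i\|^2=\|\varphi_i(\delta)\|$ in fixed units. By (8), the angle between $-u_i$ and $\varphi_i(\delta)$ is $O(\delta)$. Moreover, $\|\varphi_i(\delta)\|$ is bounded and is at least a positive constant times $\delta$. Thus,

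$$
\xi_\perp=O(\delta),\qquad U=O(1),\qquad \xi_\parallel\ge\text{const}\cdot\sqrt\delta>0 .
$$

Condition (5) holds for small $\delta$. The motion given by Lemma 2 is level because the surfaces $x_i$ are horizontal. ∎

**Corollary 1 (Minimum numbers of gliders).** For arbitrary masses and glide ratio:

1. One glider cannot hold the load. Two can under the nondegeneracy condition of [1], but not in level flight. Three or more always can.
2. Suppose that $n=3$, the attachment points form a triangle, and the weight has nonzero moment about each side. Then level gliding is possible if and only if the triangle is not horizontal.
3. If $n\ge4$ and no $n-1$ attachment points are collinear, then level gliding is possible.

*Proof.* Combine Theorem 1 with the description of $\mathcal V_i$ in Section III. ∎

## V. Level Gliding with Nearly Vertical Cables

The motions of Section IV use large internal forces. In the level case, they also place some carriers below their attachment points. Efficient gliders can avoid both features.

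Identify the horizontal plane with $\mathbb C$, with imaginary unit $\mathrm j$. For planar vectors, write $a\cdot b=\operatorname{Re}(\bar ab)$ and $a\times b=\operatorname{Im}(\bar ab)$. Let $r_i=(b_i,z_i)$.

Throughout this section, $n\ge3$ and the load is *centered and in general position*: the origin is interior to the convex hull of the $b_i$, and no three $b_i$ are collinear. Fix $W_i>0$ with $\sum W_i=m_Lg$ and $\sum W_ib_i=0$. Define

$$
S:=\Big\{h\in\mathbb C^n:\ \sum h_i=0,\ \sum b_i\times h_i=0\Big\}.
$$

This real space has dimension $2n-3$. Its orthogonal complement consists of the rigid velocity fields $(p+\mathrm j\omega b_i)_i$, with $p\in\mathbb C$ and $\omega\in\mathbb R$.

For a scale $\epsilon>0$, the forces $f_i=(\epsilon h_i,w_i)$ satisfy (1) if and only if

$$
h\in S,\qquad \sum w_i=m_Lg,\qquad \sum w_ib_i=\epsilon\sum z_ih_i. \tag{9}
$$

Take $w_i>0$ and, in a fixed time unit, $H_i=W_i/m_i$. The horizontal part of $x_i$ is then $\epsilon\eta_i/m_i$, and (2) gives $D_i\|\dot x_i\|=-\epsilon^2P_i/m_i$, where

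$$
\eta_i:=W_ih_i/w_i,\qquad P_i:=\dot\eta_i\cdot(\ddot\eta_i+h_i). \tag{10}
$$

We therefore seek a periodic solution of (9) with every $P_i<0$.

### A. From Average to Pointwise Power

**Lemma 3 (Repair by retiming).** Let $(h,w)$ be a $C^1$, piecewise smooth solution of (9), periodic with period at least $1$, and with $w_i>0$. Suppose that, for some $M\ge1$ and $0<\lambda\le1$,

$$
|h_i|<M,\qquad M^{-1}<|\dot\eta_i|<M,\qquad \sum_i\oint(P_i+\lambda)^+dt<\frac{\lambda}{6M^4}.
$$

Then an arbitrarily small smoothing, followed by a change of time, gives a smooth periodic solution with all $P_i<0$.

*Proof.* Mollification preserves (9) and converges in $C^1$ and $W^{2,1}$. We may thus assume that the solution is smooth. Choose a smooth periodic $d\ge0$ with $d\ge P_i+\lambda$ for all $i$ and $\oint d<\lambda/(6M^4)$. Let $\bar d$ be its mean. The solution of

$$
\dot\rho=2M^2(\bar d-d)\rho,\qquad \rho(0)=1,
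$$

is periodic and satisfies $|\log\rho|\le\lambda/(3M^2)$. Traverse the loop $\sqrt\rho$ times as fast. The new value of $P_i$ is

$$
\rho^{3/2}\big[P_i+M^2(\bar d-d)|\dot\eta_i|^2+(\rho^{-1}-1)\,h_i\cdot\dot\eta_i\big].
$$

The bracket is at most $-\lambda+\lambda/6+2\lambda/3<0$. ∎

For $V\in S$, define $Q_V:S\to\mathbb R^n$ by $(Q_Vy)_i=V_i\cdot y_i$. Then $Q_V^\top\mu=0$ exactly when $(\mu_iV_i)_i$ is a rigid field.

**Definition 5 (Regular ellipse).** Let $a,v\in S$. The ellipse $h^0=a\cos t+v\sin t$ is *regular* if no $\dot h^0_i$ vanishes and the following holds on every interval of length $\pi$. Whenever $\mu$ is bounded and measurable, and $Q_{\dot h^0}^\top\mu$ is almost everywhere a linear combination of $\cos t$ and $\sin t$, the function $\mu$ is almost everywhere constant.

**Lemma 4 (Power equalization).** Let $h^0$ be regular and let $I$ be an open interval of length $\pi$. The functions $Q_{\dot h^0}(\ddot y+y)$, with $y\in C_c^\infty(I;S)$, are dense among the zero-mean functions in $L^1(I;\mathbb R^n)$.

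*Proof.* They have zero mean because

$$
\dot h_i^0\cdot(\ddot y_i+y_i)=\frac d{dt}\big(\dot h_i^0\cdot\dot y_i+h_i^0\cdot y_i\big).
$$

If $\mu\in L^\infty$ annihilates them, then $\Phi:=Q_{\dot h^0}^\top\mu$ satisfies $\ddot\Phi+\Phi=0$ as a distribution. By regularity, $\mu$ is constant. The Hahn–Banach theorem gives the claim. ∎

### B. Existence of Regular Ellipses

**Lemma 5 (Four or more carriers).** For $n\ge4$, the pairs $(a,v)$ for which $h^0$ is regular and $Q_a$ is onto are dense in $S^2$.

*Proof.* In this proof only, regard planar vectors as pairs of real numbers and complexify $S$. Let $\Sigma$ be the algebraic cone of complex $V$ for which $Q_V^\top$ is not injective. We show that $\Sigma$ has codimension at least two.

If $V\in\Sigma$, one possibility is that some $V_i=0$. This condition has codimension two, since the forces along two edges at $b_i$ span the plane. Otherwise, there is a nonzero complex rigid field $\mathcal R$ such that $V_i=t_i\mathcal R(b_i)$ wherever $\mathcal R(b_i)\ne0$. Let $S_{\mathcal R}$ be the space of such $V$. Up to scale, $\mathcal R$ ranges over $\mathbb{CP}^2$.

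Exactly $n$ fields vanish at some $b_i$, and each vanishes at only one. For these, $\sum V_i=0$ gives $\dim S_{\mathcal R}\le n-1$.

For the other fields, the $t_i$ satisfy three linear equations, with columns $(\mathcal R(b_i),\,b_i\times\mathcal R(b_i))$. The rank is at least two, since rank one would make $b_i\times u$ independent of $i$ for some $u\ne0$. For a rotation about a real point $p$, the columns are equivalent to $(b_i-p,|b_i-p|^2)$. These have rank three if $p$ is off the circle through $b_1,b_2,b_3$. Thus, the rank is three outside an algebraic curve in $\mathbb{CP}^2$.

The union of the spaces $S_{\mathcal R}$ therefore has dimension at most

$$
\max\{n-1,\ 1+(n-2),\ 2+(n-3)\}=n-1\le\dim S-2.
$$

Consequently, for $(a,v)$ outside a proper algebraic set, no nontrivial complex combination $V$ of $a$ and $v$ lies in $\Sigma$. Such real pairs are dense. For them, $Q_a$ is onto and no $\dot h_i^0$ vanishes.

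Suppose that $Q_V^\top\mu=\Phi(V)$, with $\Phi$ linear, is solvable at infinitely many points of the projective line of such $V$. The maximal minors of the augmented matrix then vanish identically, so the equation is uniquely solvable on the whole line. By Cramer's rule, $\mu$ is holomorphic on $\mathbb{CP}^1$, hence constant. ∎

For $n=3$, number the $b_i$ counterclockwise, take indices modulo $3$, and set

$$
a_i:=W_ib_i,\qquad c_i:=\overline{b_{i+1}-b_{i+2}},\qquad v(\theta):=e^{\mathrm j\theta}c. \tag{11}
$$

Since $\sum c_i=\sum\bar b_ic_i=0$, we have $v(\theta)\in S$. Also, $a\in S$.

**Lemma 6 (Three carriers).** With (11), the map $Q_a$ is invertible, and $a\cos t+v(\theta)\sin t$ is regular for all but finitely many $\theta$ modulo $2\pi$. Moreover, the three numbers $\psi_i:=b_i\bar c_i^{\,2}$ lie in an open half-plane bounded by a line through the origin.

*Proof.* If $\mu_ia_i=p+\mathrm j\omega b_i$, then $b_i\times p+\omega|b_i|^2=0$ for all $i$. Unless $(p,\omega)=0$, this places $0,b_1,b_2,b_3$ on one circle or line. That is impossible because $0$ is inside the triangle. Hence, $Q_a$ is invertible.

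Write $v=v(\theta)$, and consider the nonzero cubic form $\Delta(V):=\det Q_V$ on $\operatorname{span}_{\mathbb R}\{a,v\}$. It vanishes at $v$, because $Q_v(\mathrm jv)=0$. It also vanishes where $V_1\times V_2=0$. Indeed, all three blocks are then parallel, so either one is zero or suitable multiples of them form a translation field.

The quadratic form $V_1\times V_2$ is positive at $a$ and negative at $v$. Therefore, $\Delta$ vanishes on three distinct real lines. In Definition 5, Cramer's rule expresses each $\mu_i$ as a cubic form in $\dot h^0$ divided by $\Delta(\dot h^0)$. Boundedness over a half-period forces the numerator to vanish on the same three lines, so $\mu_i$ is constant. Finally, $\dot h_i^0$ never vanishes if $a_i\times v_i(\theta)\ne0$, which excludes finitely many $\theta$.

For the last claim, let $\phi_i$ and $\alpha_i$ be the angles subtended by the side $b_ib_{i+1}$ at the origin and at $b_{i+2}$, respectively. Then $0<\alpha_i<\phi_i<\pi$, and

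$$
\arg(\psi_{i+1}/\psi_i)\equiv\phi_i-2\alpha_i\in(-\pi,\pi).
$$

These three numbers sum to zero. Thus, the arguments of the $\psi_i$ have real representatives whose pairwise distances are less than $\pi$. ∎

### C. The Construction

**Theorem 2 (Level gliding with nearly vertical cables).** Let the load be centered and in general position. Suppose that $n\ge4$, or that $n=3$ and the attachment triangle is not horizontal. For any masses and any $\varepsilon>0$, there is $E_0<\infty$ with the following property. If $\kappa_L/\kappa_D\ge E_0$, then a smooth periodic level gliding motion exists with

$$
H_i>0,\qquad \|f_i(t)-W_ie_z\|<\varepsilon\qquad\text{for all } i \text{ and } t.
$$

*Proof.* We build loops depending on a small parameter $s$. All functions $y$ below are fixed before $s$ is chosen.

*Case $n\ge4$.* We use classical parametric pumping, in which the vertical forces oscillate at twice the orbital frequency. By general position, there is $k\in\mathbb R^n$ with $\sum k_i=0$, $\sum k_ib_i=0$, and all $k_i\ne0$.

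The conditions $k_i\,(a_i\cdot v_i)>0$ are open, and they hold whenever $Q_av=k$. By Lemma 5, some regular ellipse $h^0$ satisfies them. Choose a linear map $\Gamma:S\to\mathbb R^n$ with $\sum(\Gamma h)_i=0$ and $\sum(\Gamma h)_ib_i=\sum z_ih_i$. For smooth $2\pi$-periodic $y$ with values in $S$, set

$$
\epsilon=s^2,\qquad h=h^0+sy,\qquad w=W-sk\cos2t+s^2\Gamma h.
$$

Then (9) holds, and $P_i=s\Pi_i+O(s^2)$ with

$$
\Pi_i=\dot h_i^0\cdot(\ddot y_i+y_i)+\frac{k_i}{W_i}\,\dot h_i^0\cdot\frac{d^2}{dt^2}\big(h_i^0\cos2t\big).
$$

The last term is $\pi$-periodic. Two integrations by parts show that its mean is $-k_i(a_i\cdot v_i)/(2W_i)<0$. Applying Lemma 4 on both half-periods, we can make $\Pi$ arbitrarily close in $L^1$ to this vector of negative constants.

*Case $n=3$.* The loop consists of two half-ellipses joined by short turns. Write $z_i=z_0+\zeta\cdot b_i$, where the slope $\zeta$ is nonzero. For $h\in S$, we have $\sum z_ih_i=\sum(\zeta\cdot h_i)b_i$. Hence, (9) holds with $\epsilon=s$ and $w_i=W_i+s\,\zeta\cdot h_i$. This gives

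$$
\eta_i=h_i-sK_i(h_i)+O(s^2),\qquad K_i(h_i):=(\zeta\cdot h_i)\,h_i/W_i.
$$

We first find a velocity correction that keeps all three speeds constant during a turn, to first order in $s$. Define

$$
Y_i(\theta):=\tfrac12\zeta b_i\bar c_ie^{-\mathrm j\theta}+\nu a_ie^{\mathrm j\theta},\qquad
\nu:=\frac{\bar\zeta\sum|b_l|^2c_l}{2\sum W_l|b_l|^2}.
$$

Then $\sum Y_i=0$ and $\sum\bar b_iY_i$ is real, so $Y(\theta)\in S$. The identity

$$
(\zeta\cdot v)(b\cdot v)=\tfrac12\operatorname{Re}(\zeta b\bar v^2)+\tfrac12(\zeta\cdot b)|v|^2 \tag{12}
$$

shows that

$$
v_i(\theta)\cdot\big(Y_i(\theta)-dK_i(a_i)\,v_i(\theta)\big)\quad\text{is independent of }\theta. \tag{13}
$$

By Lemma 6, we can choose $\theta_1$ such that $\operatorname{Re}(\zeta\psi_ie^{-2\mathrm j\theta_1})>0$ for all $i$, and such that both $\theta_1$ and $\theta_2:=\theta_1+\pi/2$ give regular ellipses. Set

$$
h^0=\begin{cases}a\cos t+v(\theta_1)\sin t,&0\le t\le\pi,\\ a\cos t+v(\theta_2)\sin t,&\pi\le t\le2\pi.\end{cases}
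$$

Let $h=h^0+sy$, where $y$ is continuous, periodic, $S$-valued, and smooth on each closed arc, with $\dot y=Y(\theta_l)$ at both ends of arc $l$. On each arc, $P_i=s\Pi_i+O(s^2)$, where

$$
\Pi_i=\dot h_i^0\cdot(\ddot y_i+y_i-\ddot K_i)
$$

and $K_i$ is evaluated along $h_i^0$. Integration by parts over an arc gives

$$
\int\Pi_i\,dt=\Big[\dot h_i^0\cdot(\dot y_i-\dot K_i)+h_i^0\cdot(y_i-K_i)\Big]+\int\dot h_i^0\cdot K_i\,dt. \tag{14}
$$

By (13) and continuity, the boundary terms of the two arcs cancel. The last integral equals

$$
\pm\tfrac23\big[(\zeta\cdot b_i)(|c_i|^2-|a_i|^2)-(\zeta\cdot v_i(\theta_l))(b_i\cdot v_i(\theta_l))\big],
$$

with the plus sign on the first arc and the minus sign on the second. By (12),

$$
\Omega_i:=\int_0^{2\pi}\Pi_i\,dt=-\tfrac23\operatorname{Re}\big(\zeta\psi_ie^{-2\mathrm j\theta_1}\big)<0. \tag{15}
$$

The value $y(\pi)$ contributes $-Q_ay(\pi)$ to (14) on the first arc. Since $Q_a$ is invertible, we can choose it so that each arc contributes $\Omega/2$. By Lemma 4, compactly supported changes of $y$ then make $\Pi$ arbitrarily close in $L^1$ to $\Omega/(2\pi)$.

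At each junction, insert a turn of duration $s^2$ with

$$
\dot h=\pm v(\theta)+sY(\theta),
$$

using the minus sign at $t=\pi$ and the plus sign at $t=2\pi$. The angle $\theta$ moves linearly from its value on the incoming arc to its value on the outgoing arc. Each turn displaces $h$ by $O(s^2)$. Add this displacement to the next arc, multiplied by a fixed cutoff that equals one near its start and zero near its end. The loop is now closed and $C^1$, and $P_i$ changes by $O(s^2)$ on the arcs.

During a turn, $h=\pm a+O(s)$ and $dh/d\theta=O(s^2)$. By (13), $d|\dot\eta_i|^2/d\theta=O(s^2)$. Since $P_i=\frac{d}{dt}\frac12|\dot\eta_i|^2+h_i\cdot\dot\eta_i$, the turns contribute $O(s^2)$ to $\oint|P_i|\,dt$.

*Conclusion in both cases.* For small $s$, the bound $M$ in Lemma 3 can be chosen to depend only on $h^0$. Let $\lambda_0$ be the smallest absolute value of the negative constants approximated by the $\Pi_i$. Choose $y$ so that the total $L^1$ error is less than $\lambda_0/(12M^4)$. For small $s$, Lemma 3 applies with $\lambda=s\lambda_0$. It gives a smooth periodic level non-stop motion with all $D_i>0$ and $\|f_i-W_ie_z\|<\varepsilon$. Set

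$$
E_0:=\frac{\max_{i,t}\ \|L_i\|/\|\dot x_i\|^2}{\min_{i,t}\ D_i/\|\dot x_i\|^2}.
$$

Replacing $x_i(t)$ by $Rx_i(t/\sqrt R)$ and $f_i(t)$ by $f_i(t/\sqrt R)$ preserves all accelerations and forces, and multiplies the squared speeds by $R$. Choose $R$ so that the numerator becomes $\kappa_L$. The denominator becomes $\kappa_L/E_0\ge\kappa_D$, which proves (3). ∎

## VI. Closed-Form Illustration

Theorem 2 gives no numerical value for $E_0$. A symmetric example shows that winch propulsion can work with moderate forces.

Attach eight gliders of mass $m$ at the vertices of two horizontal rectangles centered at the CoM. The four gliders of each rectangle fly mirror images of one trajectory in its two vertical symmetry planes. Their resultant is then a vertical force through the CoM.

Let $W=m_Lg/8$ and, in a fixed time unit, $H=W/m$. One glider of the first group has height $H$, horizontal displacement $2Hy(t)$, and vertical cable force $w(t)$, where

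$$
y=e^{\mathrm jt}+\tfrac14e^{-\mathrm jt}+\tfrac{\mathrm j}{40}e^{-3\mathrm jt},\qquad w=W\big(1+\tfrac45\sin2t\big).
$$

The second group is delayed by $\pi/2$, so (1) holds exactly. The horizontal aerodynamic force is $2W(\ddot y+wy/W)$, and direct expansion gives

$$
\dot y\cdot\Big(\ddot y+\frac wWy\Big)=-\tfrac15+\tfrac1{20}\cos2t+\tfrac2{25}\sin2t\cos4t+\tfrac1{200}\sin4t<-\tfrac1{10}.
$$

The inequality follows by bounding the two middle terms together by $\sqrt{0.05^2+0.08^2}<0.095$.

Since $0.675\le|\dot y|\le1.325$, the speed varies by less than a factor of two, and $D_i>0.15W$. The horizontal aerodynamic force is at most $2.44W$. If the load weighs at least twice as much as all the gliders together, the vertical aerodynamic force is at most $2.3W$. Hence, $\|L_i\|/D_i<23$ at every instant.

## VII. Conclusions and Limitations

In the point-mass model, winches can supply all the propulsion needed to hold a rigid load at rest whenever non-stop motion is geometrically possible. For level flight, the only additional obstruction is a cable whose vertical force is fixed by statics. Where level non-stop motion exists, this occurs exactly in the locked geometries, including the horizontal three-cable suspension.

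The results assume massless cables, ideal winches and airbrakes, and instantaneous control of the lift vector. They disregard collisions among carriers, cables, and the load. Theorem 1 may require very large speeds, tensions, and lengths. Theorem 2 keeps the cable forces near their static values, but needs a glide ratio that depends on the geometry, the masses, and the tolerance. The smallest sufficient glide ratio under prescribed actuator limits, and feedback stabilization of these motions, remain open.

## References

[1] A. Franchi, A. Landi, and C. Gabellieri, "Aerial non-stop trajectories preserving the equilibrium of loads suspended by variable-length cables," arXiv:2609.12922, 2026.

[2] C. Gabellieri and A. Franchi, "On the existence of static equilibria of a cable-suspended load with non-stopping flying carriers," arXiv:2402.19315, 2024.

[3] C. Gabellieri, Y. Shen, M. Paolucci, and A. Franchi, "Cyclic nullspace coordination: Perpetual flight of aerial carriers for static suspension," arXiv:2503.03481, 2025.

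[4] P. van Goor, C. Gabellieri, and A. Franchi, "The geometry of coordinated trajectories for non-stop flying carriers holding a cable-suspended load," arXiv:2603.17225, 2026.

[5] A. Franchi and C. Gabellieri, "Geometric inverse flight dynamics on SO(3) and application to tethered fixed-wing aircraft," arXiv:2602.17166, 2026.

[6] J. Gillis, J. Goos, K. Geebelen, J. Swevers, and M. Diehl, "Optimal periodic control of power harvesting tethered airplanes: How to fly fast without wind and without propellor?" in *Proc. American Control Conference*, 2012.

[7] T. Mohammed, J. Busk, E. Oland, and L. Fagiano, "Large-scale reverse pumping for rigid-wing airborne wind energy systems," *Journal of Guidance, Control, and Dynamics*, vol. 47, no. 8, pp. 1748–1758, 2024.
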